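# Ekeland variational principles with nonconvex set-valued perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set-valued Ekeland variational principle (EVP) with perturbation $d(\cdot,\cdot)H$, where $H$ is an arbitrary, possibly nonconvex, subset of the ordering cone $K$ of a real vector space. The principle survives with a loss of a constant factor, and we determine this factor exactly, both for a given $H$ and for all $H\subset K$ at once. The latter factor, $\kappa(K)$, is an invariant of the cone. For a proper cone in finite dimensions, it equals one plus the supremum of the Minkowski asymmetries of the bases of $K$. It is $n$ for $n$-dimensional polyhedral cones, $m$ for positive semidefinite matrices of order $m$, and $2$ exactly for Lorentz cones. If a closed normal generating cone in a Banach space admits an EVP for every $H$, then the space is superreflexive. Conversely, every superreflexive Banach lattice contains such a cone.

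## 1 Introduction

Ekeland's principle [4] has been extended in many ways to maps with values in a vector space $Y$ quasi-ordered by a convex cone $K$. In the usual versions the perturbation is $d(\cdot,\cdot)k_0$ for a fixed $k_0\in K$; see [6], and Ha [8] for set-valued maps. Bednarczuk and Zagrodny [2] replaced $k_0$ by a convex set $H\subset K$. Their result was developed by Liu and Ng [15], Tammer and Zălinescu [24] and Khanh and Quy [12]. Other authors allow an abstract set-valued perturbation that satisfies a triangle inequality; see Gutiérrez, Jiménez and Novo [7], Flores-Bazán, Gutiérrez and Novo [5], Qiu [21], and Hamel and Zălinescu [9]. For $d(\cdot,\cdot)H$ on an interval, that inequality says precisely that $H+K$ is convex.

In [22], Qiu obtained such principles under the very weak lower boundedness condition
$$f(x_0)\not\subset f(X)+\epsilon H+K. \tag{1.1}$$
It means that $x_0$ is $\epsilon$-efficient in the sense of Németh [17]. His tool is a separation functional $\varphi^H_K$, which is subadditive on its negative set when $H+K$ is convex. Both (1.1) and $\varphi_K^H$ are defined in [22] for arbitrary $H$, but all the principles there require convexity.

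Natural choices of $H$ are often nonconvex. For instance, let $K=\mathbf R^n_+$, $H=\{e_1,\dots,e_n\}$, and let $f$ be single-valued. Then (1.1) says that no objective can be improved by $\epsilon$ without worsening another. So we ask: *what does (1.1) imply when nothing is assumed about $H$?* We have not found this question in the literature.

We show that the usual conclusions remain true once the perturbation in the minimality statement is multiplied by a constant $c$. The threshold for $c$ is a number $\kappa(H,K)$, which is also the exact defect of subadditivity of $\varphi^H_K$. Its supremum over $H$, denoted by $\kappa(K)$, can be much smaller than the dimension, and can be finite in infinite dimensions. When it is finite and the values of $f$ are closed in an algebraic sense, the principle holds with $c=\kappa(K)$ itself. No convexity, boundedness or closedness of $H$ is needed. The condition $0\notin{\rm vcl}(H+K)$ of [22] is not needed either.

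Section 2 fixes the notation. Section 3 introduces the constants and proves a uniform boundedness theorem for them. Section 4 contains the variational principle and the proof of its sharpness. In Section 5 we compute $\kappa(K)$ in finite dimensions. Section 6 treats cones in Banach spaces.

## 2 Preliminaries

Throughout, $Y$ is a real vector space and $K\subset Y$ is a convex cone with $K\ne-K$. We write $u\le v$ for $v-u\in K$. The letter $H$ denotes a nonempty subset of $K$, and ${\rm co}\,H$ is its convex hull. Note that $tH+K\subset sH+K$ for $0<s\le t$.

Given $v\in Y$, a set $A\subset Y$ is *$v$-closed* if $y\in A$ whenever $y+\lambda_nv\in A$ for some $\lambda_n\ge0$ with $\lambda_n\to0$. It is *vectorially closed* if it is $v$-closed for every $v$. Closed subsets of topological vector spaces have this property.

A *face* of $K$ is a convex cone $F\subset K$ such that $0\le u\le v\in F$ implies $u\in F$. An element $e\in K$ is a *unit* if every $u\in K$ satisfies $u\le se$ for some $s>0$. A unit never belongs to $-K$. The functional of [22] is
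$$\varphi^H_K(y)=\inf\{t\in\mathbf R:\ y\in tH-K\},\qquad \inf\emptyset=+\infty .$$

Let $(X,d)$ be a metric space and $f:X\to2^Y\setminus\{\emptyset\}$. Call a sequence $(x_n)$ *descending* if $f(x_n)\subset f(x_{n+1})+K$ for all $n$. The map $f$ is *$K$-sequentially lower monotone* ($K$-slm) if $f(x_n)\subset f(u)+K$ for all $n$ whenever a descending sequence $(x_n)$ converges to $u$. The space $X$ is *$(f,K)$-lower complete* if every descending Cauchy sequence converges.

**Definition 2.1.** Let $c>0$. We say that ${\rm EVP}(H,c)$ holds if the following is true. For every complete metric space $X$, every $K$-slm map $f$, and all $x_0\in X$ and $\epsilon,\lambda>0$ satisfying (1.1), there is $\bar x\in X$ such that

(a) $f(x_0)\subset f(\bar x)+(\epsilon/\lambda)\,d(x_0,\bar x)H+K$;

(b) $f(\bar x)\not\subset f(x)+c\,(\epsilon/\lambda)\,d(\bar x,x)H+K$ for all $x\in X\setminus\{\bar x\}$;

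(c) $d(x_0,\bar x)<\lambda$.

## 3 Ekeland constants of a set and of a cone

**Definition 3.1.** With $\sup\emptyset=0$, put
$$\kappa(H,K)=\sup\Big\{\sum_{i=1}^nt_i:\ n\ge1,\ t_i>0,\ h_i\in H,\ \sum_{i=1}^nt_ih_i\notin H+K\Big\},$$
$$\kappa(K)=\sup_{H\subset K}\kappa(H,K).$$
We call $\kappa(K)$ the *Ekeland constant* of $K$.

If $H+K$ is convex, then $\kappa(H,K)\le1$. In the example of Section 1, $\kappa(H,K)=n$.

A finite family $(t_i,h_i)$ with $t_i>0$ and $h_i\in K$ has *sum* $w=\sum t_ih_i$ and *mass* $\sum t_i$. We call it *free* if $h_j\not\le w$ for every $j$. Taking $H=\{h_1,\dots,h_n\}$, we see that $\kappa(K)$ is the supremum of the masses of free families. In particular, $\kappa(K)\ge1$.

**Proposition 3.2.** *(a) Let $w=\sum t_ih_i$ with $t_i>0$ and $h_i\in K$. If $b_i>0$ and $b_ih_i\not\le w$ for all $i$, then $\sum t_i/b_i\le\kappa(K)$.*

*(b) If $b>0$ and $t>b\,\kappa(H,K)$, then $t\,{\rm co}\,H+K\subset bH+K$.*

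*(c) If $U$ is a linear map into $Y$, then $\kappa(U^{-1}K)\le\kappa(K)$. Moreover, $\kappa(K_1\cap K_2)\le\kappa(K_1)+\kappa(K_2)$.*

*Proof.* (a) The family $(t_i/b_i,\,b_ih_i)$ is free.

(b) By definition, $(t/b)\,{\rm co}\,H\subset H+K$.

(c) The map $U$ carries free families to free families. Now take a free family for $K_1\cap K_2$, with sum $w$. The indices $j$ with $w-h_j\notin K_1$ form a free family for $K_1$, and the others form one for $K_2$. □

The next result extends [22, Proposition 4.6(d)] to arbitrary $H$.

**Proposition 3.3.** *Let $c>0$. Then $\kappa(H,K)\le c$ if and only if*
$$c\,\varphi^H_K(y_1+\dots+y_n)\le\varphi^H_K(y_1)+\dots+\varphi^H_K(y_n)$$
*for all $n$ and all $y_i$ with $\varphi^H_K(y_i)<0$.*

*Proof.* Write $\varphi=\varphi^H_K$. For $t>0$ we have
$$\varphi(y)<-t\ \Longrightarrow\ -y\in tH+K\ \Longrightarrow\ \varphi(y)\le-t .$$
Let $\kappa(H,K)\le c$, take $0<t_i<-\varphi(y_i)$, and put $t=\sum t_i$. Then $-\sum y_i\in t\,{\rm co}\,H+K\subset bH+K$ for $0<b<t/c$. Hence $c\,\varphi(\sum y_i)\le-t$, and the inequality follows.

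Conversely, let $\sum t_ih_i\notin H+K$ and put $y_i=-t_ih_i$. Then $\varphi(\sum y_i)\ge-1$ and $\varphi(y_i)\le-t_i$, so the inequality gives $\sum t_i\le c$. □

**Lemma 3.4.** *Let $K$ be vectorially closed.*

*(a) If $K$ has a chain of faces $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_r$, then $\kappa(K)\ge r$.*

*(b) If $K$ has no unit, then $\kappa(H,K)=\infty$ for some countable $H\subset K$.*

*Proof.* In case (a), choose $u_n\in F_n\setminus F_{n-1}$. In case (b), choose an infinite sequence inductively. In both cases we obtain $u_n\in K$ with
$$u_n\not\le s(u_1+\dots+u_{n-1})\quad\text{for all }s>0. \tag{3.1}$$
Fix $t\in(0,1)$. We choose positive multiples $h_n$ of $u_n$ such that $w_n=t(h_1+\dots+h_n)$ satisfies $h_j\not\le w_n$ for $j\le n$. Put $w_0=0$, and suppose that $h_1,\dots,h_{n-1}$ have been chosen. Since $K$ is $u_n$-closed, for small $\delta>0$ we have $w_{n-1}-h_j+t\delta u_n\notin K$ for all $j<n$. Put $h_n=\delta u_n$. If $h_n\le w_n$, then $(1-t)\delta u_n\le w_{n-1}$, contrary to (3.1). This completes the induction.

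For $j>n$ we also have $h_j\not\le w_n$, because $w_n\le w_j$. Thus $H=\{h_1,h_2,\dots\}$ satisfies $\kappa(H,K)\ge tn$ for every index $n$. Both assertions follow. □

**Theorem 3.5.** *Let $K$ be vectorially closed and $\kappa(K)=\infty$. Then $\kappa(H,K)=\infty$ for some countable $H\subset K$.*

*Proof.* By Lemma 3.4(b), we may assume that $K$ has a unit $e$. Since $K$ is $e$-closed, a free family stays free when each $h_i$ is replaced by $h_i+\eta e$ with $\eta>0$ small. Hence there are free families of arbitrarily large mass whose vectors are units.

We construct finite sets $H_m$ of units, and sums $w_m$ of families of mass at least $m$ with vectors in $H_m$, such that
$$h\not\le w_k\quad\text{for all }h\in H_1\cup\dots\cup H_m\text{ and }k\le m. \tag{3.2}$$
The case $m=1$ is clear. For the inductive step, choose $0<a\le b$ such that $2ae\le h$ for $h\in H_1\cup\dots\cup H_{m-1}$ and $w_k\le be$ for $k<m$. Put $R=b/a$. Take a free family $(t_i,h_i)$ of units with mass at least $mR$ and sum $w$.

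The number $\sup\{s>0:se\le w\}$ is positive and finite, since $w$ and $e$ are units. After multiplying all $h_i$ by one positive factor, we may assume that it equals $3a/2$. Then $2ae\not\le w$, so no vector of the earlier sets lies below $w$. Also $ae\le w$, so $w_k\le Rw$ for $k<m$. Since $w\le Rw$ and $Rh_i\not\le Rw$, condition (3.2) holds with
$$H_m=\{Rh_i\}_i,\qquad w_m=w=\sum(t_i/R)(Rh_i).$$
Finally, $H=\bigcup H_m$ satisfies $w_m\notin H+K$ for all $m$. □

## 4 EVPs with arbitrary perturbation sets

**Theorem 4.1.** *Let $f:X\to2^Y\setminus\{\emptyset\}$ be $K$-slm and let $(X,d)$ be $(f,K)$-lower complete. Let $H\subset K$ be any nonempty set, and let $x_0\in X$ and $\epsilon,\lambda>0$ satisfy (1.1). Suppose that one of the following conditions holds:*

*(i) $\kappa(H,K)<c<\infty$;*

*(ii) $c=\kappa(K)<\infty$, and $f(x)+K$ is $h$-closed for all $x\in X$ and $h\in H$.*

*Then there is $\bar x\in X$ satisfying (a), (b) and (c) of Definition 2.1. Moreover, (b) holds with ${\rm co}\,H$ in place of $H$.*

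The relaxed order in Step 1 follows an idea of Liu and Ng [15], who use all constants below a given one. The selection in Step 3 is the standard one of [3].

*Proof.* Rescaling $d$, we may assume that $\lambda=\epsilon$. Put $C={\rm co}\,H+K$. In both cases $\kappa(H,K)\le c$.

**Step 1. A quasi-order.** Define
$$x'\preceq x\iff f(x)\subset f(x')+tC\ \text{ for all }t\text{ with }0<t<c\,d(x,x').$$
This relation is reflexive, and $x'\preceq x$ implies $f(x)\subset f(x')+K$. Recall that $sC+tC=(s+t)C$ for $s,t>0$. Hence, for a chain $z_0\succeq z_1\succeq\dots\succeq z_n$, splitting $t$ in proportion to the nonzero distances gives
$$f(z_0)\subset f(z_n)+tC\quad\text{for }0<t<c\sum_{i=1}^nd(z_{i-1},z_i). \tag{4.1}$$
In particular, $\preceq$ is transitive.

**Step 2. Decreasing sequences have lower bounds.** By Proposition 3.2(b), $tC\subset\epsilon H+K$ for $t>c\epsilon$. So (1.1) and (4.1) show that every chain starting at $x_0$ satisfies
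$$\sum d(z_{i-1},z_i)\le\epsilon. \tag{4.2}$$
Thus any sequence $x_0\succeq x_1\succeq\cdots$ is descending and Cauchy. It converges to some $u$, and $f(x_m)\subset f(u)+K$ for all $m$. If $0<t<c\,d(x_n,u)$, choose $m>n$ with $t<c\,d(x_n,x_m)$. Then
$$f(x_n)\subset f(x_m)+tC\subset f(u)+tC .$$
Hence $u\preceq x_n$ for every $n$.

**Step 3. Proof of (b).** If $x_0$ satisfies (b) with ${\rm co}\,H$, take $\bar x=x_0$, and the proof is finished. Otherwise there is $x_1\ne x_0$ with
$$f(x_0)\subset f(x_1)+c\,d(x_0,x_1)\,C. \tag{4.3}$$
In particular, $x_1\preceq x_0$. For $n\ge1$, put $r_n=\sup\{d(x_n,x):x\preceq x_n\}$, which is finite by (4.2). Choose $x_{n+1}\preceq x_n$ with $d(x_n,x_{n+1})\ge r_n/2$. By Step 2, $r_n\to0$, and $(x_n)$ converges to a point $\bar x$ with $\bar x\preceq x_n$ for all $n$.

If $x\preceq\bar x$, then $d(x_n,x)\le r_n$ for all $n\geq 1$, so $x=\bar x$. Since the inclusion $f(\bar x)\subset f(x)+c\,d(\bar x,x)\,{\rm co}\,H+K$ implies $x\preceq\bar x$, (b) holds with ${\rm co}\,H$.

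**Step 4. Proof of (a).** Put $r=d(x_0,\bar x)$. We may assume that $r>0$. In case (i), choose $t$ with $r\kappa(H,K)<t<cr$. Then
$$f(x_0)\subset f(\bar x)+tC\subset f(\bar x)+rH+K .$$

In case (ii) we use the fact that the first step (4.3) was made without loss. Put $A=f(\bar x)+K$, and suppose that some $y\in f(x_0)$ is not in $A+rH$. By (4.3), there are $y_1\in f(x_1)$, $t_1,\dots,t_m>0$ and $h_1,\dots,h_m\in H$ with
$$y_1+\sum_{i=1}^mt_ih_i\le y,\qquad\sum_{i=1}^mt_i=c\,d(x_0,x_1).$$
Since $y-rh_1\notin A$ and $A$ is $h_1$-closed, there is $b\in(0,r)$ with $y-bh_1\notin A$.

Now let $\eta>0$. Since $\bar x\preceq x_1$, there are further $t_i>0$ and $h_i\in H$, $m<i\le n$ (none if $\bar x=x_1$), with
$$y_1-\sum_{i=m+1}^nt_ih_i\in A,\qquad\sum_{i=m+1}^nt_i\ge c\,d(x_1,\bar x)-\eta .$$
Put $w=\sum_{i=1}^nt_ih_i$. Then $y-w\in A$ and $\sum_{i=1}^n t_i\ge cr-\eta$. Since $A+K=A$, every $g\le w$ satisfies $y-g\in A$. Therefore $bh_1\not\le w$, and $rh_i\not\le w$ for all $i$. Proposition 3.2(a) yields
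$$c=\kappa(K)\ge\frac{t_1}b+\sum_{i=2}^n\frac{t_i}r\ge c+t_1\Big(\frac1b-\frac1r\Big)-\frac\eta r .$$
As $t_1$ and $b$ do not depend on $\eta$, this is false for small $\eta$. Thus (a) holds.

**Step 5. Proof of (c).** If $r\ge\epsilon$, then (a) gives $f(x_0)\subset f(\bar x)+\epsilon H+K$, contradicting (1.1). □

**Theorem 4.2.** *If $0<c<\kappa(H,K)$, then ${\rm EVP}(H,c)$ fails. It fails for a single-valued map on a finite subset of $\mathbf R$, even if (a) is not required.*

*Proof.* Choose $t_i>0$ and $h_i\in H$ with $\sum_{i=1}^nt_i>c$ and $\sum_{i=1}^n t_ih_i\notin H+K$. For $0\le j\le n$, put
$$x_j=\frac1c\sum_{i=1}^jt_i,\qquad w_j=\sum_{i=1}^jt_ih_i,\qquad f(x_j)=\{-w_j\}.$$
Let $X=\{x_0,\dots,x_n\}$ and $\epsilon=\lambda=1$. Since $X$ is finite, it is complete and $f$ is $K$-slm. Since $w_j\le w_n$, no $w_j$ lies in $H+K$, so (1.1) holds.

For $j<n$ we have $-w_j=-w_{j+1}+c\,d(x_j,x_{j+1})h_{j+1}$, so $x_j$ violates (b). The remaining point $x_n>1$ violates (c). □

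Combining Theorems 3.5, 4.1 and 4.2 gives the answer to our question.

**Corollary 4.3.** *For every $H$, we have $\kappa(H,K)=\inf\{c>0:{\rm EVP}(H,c)\text{ holds}\}$. If $K$ is vectorially closed, then the following statements are equivalent:*

*(i) for every $H\subset K$, there is $c$ such that ${\rm EVP}(H,c)$ holds;*

*(ii) there is $c$ such that ${\rm EVP}(H,c)$ holds for every $H\subset K$;*

*(iii) $\kappa(K)<\infty$.*

*In this case, $\kappa(K)$ is the least constant that serves for all $H\subset K$ and all $K$-slm maps $f$ for which the sets $f(x)+K$ are vectorially closed.*

**Example 4.4.** The closedness in Theorem 4.1(ii) cannot be omitted. Let $K=[0,\infty)\subset\mathbf R$, so that $\kappa(K)=1$. Let $H=\{1\}$, $X=[0,1]$, $x_0=0$ and $\epsilon=\lambda=c=1$. Put $f(x)=[-x,\infty)$ for $x<1$ and $f(1)=(-1,\infty)$. Then $f$ is $K$-slm and (1.1) holds. Every $\bar x<1$ violates (b), and $\bar x=1$ violates (c).

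**Remark 4.5.** If $H+K$ is convex, Theorem 4.1(i) applies with every $c>1$, which is a statement of the type considered in [15]. The endpoint $c=1$ for such sets, under additional closedness assumptions, is treated in [22]. We make no claim about the endpoint $c=\kappa(H,K)$ when it is smaller than $\kappa(K)$.

## 5 Computation of the Ekeland constant

In this section, $Y$ is a normed space, $K$ is closed, and $K^+\subset Y^*$ is its positive polar cone. Let $\mathcal S(K)$ be the set of operators
$$Ty=\sum_{i=1}^nl_i(y)\,g_i,\qquad g_i\in K,\ l_i\in K^+ .$$
The nonzero eigenvalues of $T$, with multiplicities, are those of the nonnegative matrix $A=(l_i(g_j))$. Hence $T$ and $A$ have the same trace and the same spectral radius $\rho$.

**Proposition 5.1.** *Let $c>0$. Then $\kappa(K)\le c$ if and only if ${\rm tr}\,T\le c\,\rho(T)$ for all $T\in\mathcal S(K)$.*

*Proof.* Let $\kappa(K)\le c$ and $r>\rho(A)$. Put $v=\sum_{k\ge0}r^{-k}A^k\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Then $v_i>0$ and $(Av)_i<rv_i$ for all $i$. Let $I=\{i:A_{ii}>0\}$ and $w=\sum_{j\in I}v_jg_j$. For $i\in I$, put $b_i=rv_i/A_{ii}$. Then
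$$l_i(w)\le(Av)_i<rv_i=l_i(b_ig_i),$$
so $b_ig_i\not\le w$. Proposition 3.2(a) gives ${\rm tr}\,A/r=\sum_{i\in I} v_i/b_i\le c$. Now let $r\downarrow\rho(A)$.

Conversely, let $(t_i,h_i)$ be free, with sum $w$. By separation, there are $l_i\in K^+$ with $l_i(w)<l_i(h_i)=1$. Put $g_j=t_jh_j$. The row sums of $A$ are $l_i(w)<1$, so $\rho(A)\le1$. Therefore $\sum t_i={\rm tr}\,A\le c$. □

**Proposition 5.2.** *Let ${\rm int}\,K\neq\emptyset$ and $c>0$. Then $\kappa(K)\le c$ if and only if for every $y\in{\rm int}\,K$ there is $l\in K^+$ such that*
$$l(y)\le c\qquad\text{and}\qquad g\le l(g)\,y\ \text{ for all }g\in K. \tag{5.1}$$

*Proof.* Assume the condition, and let $(t_i,h_i)$ be free with sum $w$. Since $K$ is closed, there is $y\in w+{\rm int}\,K$ with $h_i\not\le y$ for all $i$. The functional $l$ in (5.1) then satisfies $l(h_i)>1$. Hence $\sum t_i<l(w)\le l(y)\le c$.

Conversely, let $\kappa(K)\le c$ and $y\in{\rm int}\,K$. The set $G=\{h\in K:h\not\le y\}$ contains $2y$. Its convex hull does not meet $c^{-1}y-{\rm int}\,K$. Indeed, a convex combination $\sum s_ih_i$ in that set would satisfy $c'\sum s_ih_i\le y$ for some $c'>c$, and $(c's_i,h_i)$ would be a free family of mass $c'$.

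Separation gives $l\in K^+\setminus\{0\}$ with $l\ge l(y)/c$ on $G$. Normalize $l$ so that $l(y)=c$. If $g\in K$ and $s>l(g)$, then $g/s\notin G$, that is, $g\le sy$. Let $s\downarrow l(g)$. □

Now let $K$ be a *proper* cone in $\mathbf R^n$, $n\ge2$, that is, closed, pointed and with nonempty interior. Its compact bases are the sets $B=\{g\in K:l(g)=1\}$ with $l\in{\rm int}\,K^+$. The Minkowski asymmetry of $B$ is
$${\rm as}(B)=\min\{\sigma>0:\ -(B-z)\subset\sigma(B-z)\text{ for some }z\in B\}.$$
It is at least $1$, with equality exactly when $B$ is centrally symmetric.

**Theorem 5.3.** *For a proper cone $K\subset\mathbf R^n$, $n\ge2$,*
$$2\le\kappa(K)=\kappa(K^+)=1+\sup_B{\rm as}(B)\le n,$$
*where $B$ ranges over the compact bases of $K$.*

*Proof.* The lower bound follows from Lemma 3.4(a), applied to $\{0\}$, an extreme ray and $K$. The upper bound follows from Proposition 5.1, since ${\rm tr}\,T\le n\rho(T)$. Transposition maps $\mathcal S(K)$ onto $\mathcal S(K^+)$ and preserves eigenvalues, so $\kappa(K)=\kappa(K^+)$.

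Let $c>1$ and apply Proposition 5.2 to $K^+$. We find that $\kappa(K^+)\le c$ if and only if for every $l\in{\rm int}\,K^+$ there is $y\in K$ with $l(y)\le c$ and
$$l'(g)\le l'(y)\,l(g)\quad\text{for all }g\in K,\ l'\in K^+ .$$
Enlarging $y$ by a scalar factor, we may take $y=cz$, where $z$ lies in the base $B$ defined by $l$. The condition then reads $cz-B\subset K$. Since $l=c-1$ on $cz-B$, this is equivalent to $cz-B\subset(c-1)B$, that is, to $-(B-z)\subset(c-1)(B-z)$. □

For a normed space $E\ne\{0\}$, put $L_E=\{(t,x)\in\mathbf R\times E:\|x\|\le t\}$. When $E$ is a Hilbert space, $L_E$ is a *Lorentz cone*.

**Corollary 5.4.** *(a) Every proper polyhedral cone in $\mathbf R^n$ has Ekeland constant $n$.*

*(b) The cone of positive semidefinite matrices of order $m$, real or complex, has Ekeland constant $m$.*

*(c) Every Lorentz cone, of finite or infinite dimension, has Ekeland constant $2$. Conversely, a proper cone in $\mathbf R^n$ with $\kappa(K)=2$ is linearly isomorphic to a Lorentz cone.*

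*Proof.* These cones have chains of faces of lengths $n$, $m$ and $2$ respectively, so Lemma 3.4(a) gives the lower bounds. The upper bound in (a) follows from Proposition 5.1. In (b), condition (5.1) holds with $l(g)={\rm tr}(y^{-1}g)$ and $c=m$.

For (c), let $Q((t,x),(t',x'))=tt'-\langle x,x'\rangle$. Given $y\in{\rm int}\,L_E$, put $l=2Q(y,\cdot)/Q(y,y)$. The map $g\mapsto l(g)y-g$ preserves both $Q(g,g)$ and $Q(y,g)$. Since
$$L_E=\{g:\ Q(g,g)\ge0,\ Q(y,g)\ge0\},$$
it maps $L_E$ into itself. Thus (5.1) holds with $c=2$.

Conversely, if $\kappa(K)=2$, then every compact base of $K$ is centrally symmetric by Theorem 5.3. By [11], a proper cone all of whose bounded hyperplane sections are centrally symmetric is a cone over an ellipsoid. □

**Remark 5.5.** Related quantities occur outside variational analysis.

- The sum in Proposition 3.2(a) is the one in Nesterov's lower bound for self-concordant barriers [18, Theorem 4.3.1]. That theorem shows that $\kappa(K)$ is at most the parameter of any such barrier for $K$.
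- For a fixed base $B$, Matsumoto and Kimura [16] proved that the "information storability" of $B$ equals $1+{\rm as}(B)$. In finite dimensions, Proposition 5.2 and the last part of the proof of Theorem 5.3 are essentially their duality argument.
- The trace inequality for semidefinite cones is a form of the bound of Lee, Wei and de Wolf [13, Theorem 24].

## 6 Ekeland constants of cones in Banach spaces

A cone $K$ in a Banach space $Y$ is *generating* if $Y=K-K$. It is *normal* if there is $N$ such that $0\le u\le v$ implies $\|u\|\le N\|v\|$.

We use the characterization of superreflexivity by J-convexity ([10, 23]; see also [1]). If a Banach space $E$ is not superreflexive, then for every $n$ and $\eta>0$ its unit ball contains $x_1,\dots,x_n$ with
$$\|x_1+\dots+x_{k-1}-x_k-\dots-x_n\|>n-\eta,\qquad k=1,\dots,n. \tag{6.1}$$

**Theorem 6.1.** *Let $K$ be a closed normal generating cone in a Banach space $Y$. Suppose that for every $H\subset K$ there is $c$ such that ${\rm EVP}(H,c)$ holds. Then $K$ has nonempty interior and a bounded base, and $Y$ is superreflexive.*

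*Proof.* By Corollary 4.3, $\kappa(K)<\infty$. By Lemma 3.4(b), $K$ has a unit $e$. The order interval $[-e,e]$ is closed, convex, symmetric and absorbing, so it is a neighbourhood of $0$ by Baire's theorem. It is bounded by normality. Thus $e\in{\rm int}\,K$, and $[-e,e]$ is the unit ball of an equivalent norm. Denote the renormed space by $E$.

Proposition 5.2 gives $l\in K^+$ with $\|g\|_E\le l(g)$ on $K$, so $K$ has a bounded base. Moreover,
$$L_E=\{(t,y):te+y\in K\}\cap\{(t,y):te-y\in K\},$$
and Proposition 3.2(c) gives $\kappa(L_E)\le2\kappa(K)<\infty$.

Suppose that $E$ is not superreflexive. Take $x_1,\dots,x_n$ as in (6.1), and let $x_k^*$ be a norm-one functional norming the $k$-th signed sum. Then $x_k^*(x_j)>1-\eta$ for $j<k$, and $x_k^*(x_j)<-1+\eta$ for $j\ge k$. Put $g_j=(1,x_j)\in L_E$ and $l_k=\frac12(1,-x_k^*)\in L_E^+$.

As $\eta\to0$, the matrix $(l_k(g_j))$ tends to the upper triangular matrix of ones, which has trace $n$ and spectral radius $1$. Proposition 5.1 and the continuity of the spectral radius give $n\le\kappa(L_E)$ for every $n$, a contradiction. □

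For the converse, we compare $L_E$ with a Lorentz cone.

**Lemma 6.2.** *Let $0<\theta<1$ and $M=\cot\big(\frac\pi2\min\{\theta,1-\theta\}\big)$. Let $x\mapsto\hat x$ and $y^*\mapsto\hat y^*$ map the unit spheres of $E$ and $E^*$ into the unit ball of a real Hilbert space. Suppose that for every pair $(x,y^*)$ of unit vectors there is a holomorphic function $\phi$ on the strip $0<{\rm Re}\,z<1$ with*
$$|\phi|\le1,\qquad\phi(\theta)=y^*(x),\qquad\phi(1/2)=\langle\hat y^*,\hat x\rangle .$$
*Then $\kappa(L_E)\le2M^2$.*

*Proof.* The map $z\mapsto(e^{i\pi z}-i)/(e^{i\pi z}+i)$ takes the strip conformally onto the unit disc. It sends $1/2$ to $0$, and $\theta$ to a point of modulus $\tan|\pi/4-\pi\theta/2|$. Harnack's inequality for the nonnegative harmonic function $1-{\rm Re}\,\phi$ therefore gives
$$M^{-1}\big(1-\langle\hat y^*,\hat x\rangle\big)\le1-y^*(x)\le M\big(1-\langle\hat y^*,\hat x\rangle\big). \tag{6.2}$$

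The cones $L_E$ and $L_E^+$ are generated by the vectors $(1,x)$ and $(1,-y^*)$ with $\|x\|=\|y^*\|=1$. So every $T\in\mathcal S(L_E)$ has a representation whose matrix is
$$A=\big(a_i(1-y_i^*(x_j))\big),\qquad a_i\ge0,\quad \|x_j\|=\|y_i^*\|=1 .$$
The matrix $\hat A=\big(a_i(1-\langle\hat y_i^*,\hat x_j\rangle)\big)$ arises in the same way from a Lorentz cone. The spectral radius of a nonnegative matrix is monotone in its entries. Hence (6.2), Proposition 5.1 and Corollary 5.4(c) give
$${\rm tr}\,A\le M\,{\rm tr}\,\hat A\le2M\rho(\hat A)\le2M^2\rho(A).$$
Apply Proposition 5.1 once more. □

In the next proof, the maps into Hilbert space are the Mazur map and its lattice analogue (see [19]). The analytic families are modelled on Pisier's interpolation of lattices [20].

**Theorem 6.3.** *(a) If $E=L^p(\mu)$, $1<p<\infty$ and $1/p+1/q=1$, then*
$$\kappa(L_E)\le2\cot^2\frac{\pi}{2\max\{p,q\}} .$$

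*(b) Every superreflexive Banach lattice $E$ has an equivalent norm for which $\kappa(L_E)<\infty$.*

*Proof.* (a) Put $\hat x={\rm sgn}(x)|x|^{p/2}$, $\hat y^*={\rm sgn}(y^*)|y^*|^{q/2}$ and
$$\phi(z)=\int_{\{xy^*\ne0\}}{\rm sgn}(xy^*)\,|x|^{pz}|y^*|^{q(1-z)}\,d\mu .$$
Hölder's inequality gives $|\phi|\le1$. Lemma 6.2 applies with $\theta=1/p$.

(b) By [14, Sections 1.d and 1.f], $E$ has an equivalent lattice norm that is $p$-convex and $q$-concave with constants $1$, for some $1<p<2$ and $q=p/(p-1)$. We use this norm.

Since $E$ is reflexive, it is order complete. By Freudenthal's spectral theorem, any finite subset of $E$ can then be approximated in norm from a finite-dimensional sublattice. A free family remains free under small perturbations within the closed cone $L_E$. So it suffices to bound $\kappa(L_F)$ uniformly over the finite-dimensional sublattices $F$. Identify $F$ with $\mathbf R^N$, ordered coordinatewise. Both $F$ and $F^*$ are $p$-convex with constant $1$ [14, Proposition 1.d.4].

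Call $(y,y^*)$ a *norming pair* if $\|y\|=\|y^*\|=y^*(y)=1$. For such a pair, $y_ky_k^*\ge0$ for all $k$. For $\|x\|=1$ and $t\ge0$, $p$-convexity gives
$$\sum_k|y_k^*|\big(|y_k|^p+t|x_k|^p\big)^{1/p}\le(1+t)^{1/p},$$
with equality at $t=0$. Comparing right derivatives at $0$, for arbitrary unit $x$, shows that $y_k^*\ne0$ implies $y_k\ne0$, and that
$$\sum_{y_k^*\ne0}|y_k^*|\,|y_k|^{1-p}|x_k|^p\le1. \tag{6.3}$$
The same argument in $F^*$ shows that the two members of a norming pair have the same support. It also shows that, for a norming pair $(x,x^*)$ and $\|y^*\|=1$,
$$\sum_{x_k\ne0}|x_k|\,|x_k^*|^{1-p}|y_k^*|^p\le1. \tag{6.4}$$

Now complete each unit vector $x\in F$, and each unit vector $y^*\in F^*$, to a norming pair $(x,x^*)$ or $(y,y^*)$. Define unit vectors of $\ell_2^N$ by
$$\hat x_k={\rm sgn}(x_k)\sqrt{x_kx_k^*},\qquad\hat y^*_k={\rm sgn}(y_k)\sqrt{y_ky_k^*}.$$
On $S=\{k:x_ky_k\ne0\}$, put $\alpha_k=|x_ky_k^*|$ and $\beta_k=|x_k^*y_k|$. By (6.3), (6.4) and the Cauchy–Schwarz inequality,
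$$\sum_{k\in S}\alpha_k^{(1+p)/2}\beta_k^{(1-p)/2}\le1 .$$
Interchanging the two pairs gives the same bound with $\alpha$ and $\beta$ interchanged. By Hölder's inequality, the function
$$\phi(z)=\sum_{k\in S}{\rm sgn}(x_ky_k)\,\alpha_k^{1-\zeta}\beta_k^{\zeta},\qquad\zeta=pz-\frac{p-1}2,$$
satisfies $|\phi|\le1$ on the strip. Moreover, $\phi(1/(2q))=y^*(x)$ and $\phi(1/2)=\langle\hat y^*,\hat x\rangle$. Lemma 6.2 gives $\kappa(L_F)\le2\cot^2(\pi/(4q))$. □

In particular, the Ekeland constant need not be an integer. For $E=\ell_p^2$ with $p\ne2$ close to $2$, Corollary 5.4(c) and Theorem 6.3(a) give $2<\kappa(L_E)<3$.

**Corollary 6.4.** *A nonzero Banach lattice $Y$ is superreflexive if and only if it contains a closed normal generating cone $K$ such that, for every $H\subset K$, ${\rm EVP}(H,c)$ holds for some $c$. In this case, after an equivalent renorming, one constant $c$ serves for all Bishop–Phelps cones*
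$$K=\{y\in Y:\|y\|\le l(y)\},\qquad l\in Y^*,\ \|l\|>1,$$
*and all their nonempty subsets $H$.*

*Proof.* If such a cone exists, then $Y$ is superreflexive by Theorem 6.1. Conversely, let $Y$ be superreflexive and renorm it by Theorem 6.3(b). Each of the displayed cones is closed, normal and has nonempty interior, so it is generating. It is the preimage of $L_Y$ under $y\mapsto(l(y),y)$. By Proposition 3.2(c) and Theorem 4.1, every $c>\kappa(L_Y)$ serves. □

**Remark 6.5.** The cone in Corollary 6.4 cannot be the lattice cone when $\dim Y=\infty$. Indeed, $Y$ then contains an infinite sequence of disjoint nonzero positive vectors. Such a sequence satisfies (3.1), so the proof of Lemma 3.4 gives $\kappa(Y_+)=\infty$. We do not address the converse of Theorem 6.1 for general Banach spaces.
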